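# The Limits of Few-Round Distributed Optimization on Sparse Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutkosky and Busa-Fekete run adaptive online learners on up to $\sqrt N$ machines with logarithmically many communication rounds, and their main application is sparse data. We determine how many machines can be used on such data without losing the statistical accuracy of serial AdaGrad. We prove an oracle lower bound for all randomized algorithms and all feature frequencies, including algorithms that see every example's features and move examples between machines. The hard instance is a flow problem on a stack of expanders. A modified version of their algorithm gives a matching upper bound. When feature frequencies follow a power law with exponent $1<\alpha\le2$, no few-round algorithm obtains a polynomial speedup unless it moves selected examples. Forwarding examples with rare features restores a linear speedup on $N^{1-1/\alpha}$ machines, and this exponent is optimal.

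## 1 Setup

We study stochastic convex optimization with sparse examples:
$$\min_{w\in W}F(w):=\mathbb E_{(S,f)\sim\mathcal D}[f(w)],\qquad W=[-1,1]^d .$$
An example consists of a set of features $S\subseteq\{1,\dots,d\}$, called its support, and a loss $f:\mathbb R^d\to\mathbb R$ that depends only on $w_S$. Each loss is convex, is $L$-smooth in the Euclidean norm, and has $|\partial_jf|\le1$. Given frequencies $1\ge p_1\ge\dots\ge p_d>0$, let $\mathcal P(p,s,L)$ be the class of such distributions with $|S|\le s$ and $\Pr(j\in S)\le p_j$. Logistic regression with $s$-sparse feature vectors in $[-1,1]^d$ is an instance with $L=s/4$. The *error* of an output $\hat w\in W$ is $\mathbb E F(\hat w)-\min_WF$.

With $N$ examples, serial AdaGrad has error of order
$$\varepsilon(N)=\sum_j\min\big\{p_j,\sqrt{p_j/N}\big\},$$
which is the minimax rate for these frequencies [2, 3]. The SVRG OL algorithm of Cutkosky and Busa-Fekete [1] parallelizes such learners. Workers compute a batch gradient, and one machine, the driver, uses it to reduce the variance of a short serial run. Their guarantee for $m<\sqrt N$ machines suppresses the learner's regret constant and the diameter of $W$, both of which grow with $d$ here. It therefore leaves open how many machines are compatible with error $\varepsilon(N)$.

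We use the following model. The $N\ge 8$ i.i.d. examples are assigned in advance to $m\le N$ machines, each of which *owns* at most $T$ of them. All supports are public. A query returns the value and gradient of one loss at any point of $\mathbb R^d$. There are $R$ rounds. In each round, a machine makes up to $N^8$ adaptive queries to its own examples and to at most $X$ other examples of its choice. All answers are then shared with all machines. Memory, message length and other computation are unrestricted.

An algorithm with linear speedup has both $T$ and $X$ at most about $N/m$. SVRG OL has $X=0$, whatever learner it uses: its serial examples are chosen without inspecting them, so the driver can be regarded as their owner.

We show that, with polylogarithmically many rounds, the best error is essentially $\varepsilon(N)+\tau(T,X)$, where
$$\tau(T,X)=\sum_j t_j,\qquad t_j=\min\Big\{p_j,\ \frac1T,\ \frac{jp_j}{X}\Big\}.\tag{1}$$
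The last entry is omitted when $X=0$. The three entries are the costs of ignoring feature $j$, learning it from the driver's own examples, and learning it from forwarded examples. Table 1 gives the consequences for power laws.

| Frequencies $p_j=j^{-\alpha}$ | Serial error | Machines when $X=0$ | Machines when examples may move |
|---|---|---|---|
| $1<\alpha\le2$ | $N^{-(1-1/\alpha)}$ | $1$ | $N^{1-1/\alpha}$ |
| $\alpha>2$ | $N^{-1/2}$ | $N^{(\alpha-2)/(2\alpha-2)}$ | $N^{1/2}$ |

*Table 1: The largest number of machines that attain the serial error with linear speedup in $N^{o(1)}$ rounds. Every entry is tight up to a factor $N^{o(1)}$.*

The lower bound needs supports of size polynomial in $R\log N$, and it omits the first $\mathrm{poly}(R\log N)$ terms of (1). Some omission is necessary, since bisection solves the case $d=1$ in logarithmically many rounds. It is also an oracle bound, so it does not cover algorithms that read the formula of a loss.

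## 2 Prior Work

Duchi, Jordan and McMahan [2] identified the rate $\varepsilon(N)$ and studied asynchronous AdaGrad. Sparsity also permits linear speedups for asynchronous SGD and SVRG [5, 6, 7]. These methods communicate continually. Distributed versions of SVRG [4] need few rounds [1, 8], and Konečný et al. [9] proposed a version with per-feature scaling for sparse data. We know of no earlier lower bound on rounds in terms of feature frequencies.

For dense problems, Arjevani and Shamir [10] and Lee et al. [8] bound the number of rounds for algorithms with restricted update rules. Woodworth et al. [11] allow arbitrary randomized algorithms and repeated queries to convex examples, but their bounds depend only on the depth and size of the computation. The round-sensitive bound of [12] concerns an oracle that cannot revisit an example. Novoselov et al. [13] compare oracle models under interpolation. Sparse data poses an additional difficulty: supports reveal which examples interact, so an algorithm can send interacting examples to the same machine.

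Our construction borrows hidden directions from [14, 15] and rarely informative examples from [12]. The halving argument in Lemma 1 is familiar from expander codes [16], and stacked expanders have been used to prove space lower bounds [17]. Our upper bound follows the self-bounding analysis of [1] and the sparse correction of [1, 6]. Its sampling rule is related to importance sampling for SVRG [18] and to the subsampling of frequent words in [19].

Section 3 outlines the argument. Sections 4 and 5 construct the hard instance and prove the lower bound. Section 6 gives the algorithm, and Section 7 derives Table 1.

## 3 Overview of Approach

A driver with $T$ examples rarely sees a feature of frequency much below $1/T$. Such features can still be estimated from all $N$ examples, and they do appear in the batch gradient. We must show that a few batch gradients, or any other few exchanges, cannot make up for their absence from the serial run.

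A natural attempt is to arrange the rare features in many short chains, each of which must be learned in order. This fails once examples can move, because each chain can be sent to a different machine. We instead join the chains so that advancing far along any of them requires advancing along many. The argument has five steps:

1. Place features on the edges of a layered expander and examples on its vertices. A good solution must send flow through all layers, but each edge has a hidden sign (Section 4).
2. Arrange that a vertex reveals its signs only after many of its neighbors have done so. By expansion, a machine that finds few informative examples advances only $O(\log N)$ layers per round (Section 4).
3. Mix the informative examples with uninformative ones that have the same supports. Selection by support then cannot find many informative ones (Section 5).
4. Choose the number of features in the instance to capture a logarithmic fraction of (1) (Section 5).
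5. Match the bound by forwarding occurrences of feature $j$ with probability proportional to its rank $j$ (Section 6).

Throughout, $c,C>0$ are universal constants. We use the Chernoff bound in the following form: a sum $Y$ of independent Bernoulli variables satisfies
$$\Pr(Y\ge x)\le2^{-x}\quad\text{whenever }x\ge6\,\mathbb EY.\tag{2}$$

## 4 Sparse Flow Losses

Assume for now that $\sum_jp_j\le1$. Set
$$h=\lceil16\log_2N\rceil,\quad n=Rh+1,\quad\gamma=\frac1{4n},\quad\beta=\frac\gamma{16},\quad D=\frac{64h}{\gamma^2},\quad j_0=64hn^2D .$$
Fix an index $j$ with $j_0<j\le\min\{N,d\}$ and let $M=\lfloor j/(nD)\rfloor$. Then $\beta M\ge h$ and $2\sqrt D\le\beta D$.

For every $M$ and every $D\ge3$, there is a $D$-regular bipartite multigraph with $M$ vertices on each side whose biadjacency matrix $G$ satisfies $\|G-\frac DM\mathbf 1\mathbf 1^\top\|\le2\sqrt{D-1}$ [20]. Take levels $1,\dots,n+1$ of $M$ vertices each, and join consecutive levels by copies of this graph. Let $E_r$ be the set of edges from level $r$ to level $r+1$. If $U$ and $V$ lie in consecutive levels and each has at most $\beta M$ vertices, the number of edges between them satisfies
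$$e(U,V)\le\frac{D|U||V|}M+2\sqrt{D|U||V|}\le\beta D\,(|U|+|V|).\tag{3}$$

**Lemma 1.** *Let $U$ be an ordered set of vertices in levels $r+1,\dots,n$, with at most $\beta M$ in each level. Suppose every vertex of $U$ above level $r+1$ has at least $\gamma D/4$ edges to earlier vertices of $U$. Then $U$ has no vertex above level $r+h$.*

*Proof.* Let $U_i$ be the part of $U$ in level $i$, and let $z_i=\sum_{l\ge i}|U_l|$. Fix $i\ge r+1$ and count the edges among the vertices of $U$ in levels $i$ and above, charging each edge to its later endpoint. By (3),
$$4\beta D\,z_{i+1}\le\sum_{l\ge i}e(U_l,U_{l+1})\le2\beta D\,z_i .$$
Thus $z_{r+h+1}\le2^{-h}nM\le 2^{-h}N<1$. ∎

Identify the $nMD\le j$ edges with the first $nMD$ features, and give each edge $e$ a sign $\theta_e\in\{\pm1\}$. We view $\theta_ew_e$ as the flow along $e$. For a vertex $x$ in levels $1,\dots,n$, let $S_x$ be its set of edges, and define its leakage
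$$y_x(w)=\mathbf 1\{x\text{ is in level }1\}+\frac1D\sum_{e\text{ enters }x}\theta_ew_e-\frac1D\sum_{e\text{ leaves }x}\theta_ew_e .$$
Let $\phi(z)$ equal $0$ for $z\le0$, $z^2/2$ for $0\le z\le1$, and $z-1/2$ for $z\ge1$. Define
$$B_x(w)=\gamma+\gamma\,\phi\big(\operatorname{dist}(w_{S_x},[-1,1]^{S_x})\big).$$
This equals $\gamma$ on $W$. Its growth outside $W$ prevents large queries from exposing the signs. Since $\phi(z)\ge z-1/2$,
$$B_x(w)\ge\tfrac\gamma2\max\{1,\|w_{S_x}\|_\infty\}.\tag{4}$$

To draw an example from $\mathcal D_\theta$, choose each vertex $x$ in levels $1,\dots,n$ with probability $p_j/2$. These probabilities sum to at most $jp_j/2\le1/2$. With the remaining probability, the example has empty support and zero loss. An example at $x$ has support $S_x$. Independently, it is marked *live* with probability
$$q=\min\Big\{1,\ \frac{\beta}{8Tp_j},\ \frac{\beta M}{16X}\Big\},$$
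and *dead* otherwise. Its loss is accordingly
$$f_x^{\rm live}=\frac{B_x+\phi(y_x-B_x)}{2\gamma}\qquad\text{or}\qquad f_x^{\rm dead}=\frac{B_x}{2\gamma}.$$
The two losses have the same value and gradient wherever $y_x<B_x$.

**Proposition 1.** *We have $\mathcal D_\theta\in\mathcal P(p,2D,1)$. If $w\in W$ satisfies $\sum_{e\in E_n}\theta_ew_e\le MD/4$, then $F(w)-\min_WF\ge qp_jM/8$.*

*Proof.* Each edge $e$ belongs to at most two of the sets $S_x$, so it occurs with probability at most $p_j\le p_e$.

The function $\phi\circ\operatorname{dist}$ is the Moreau envelope of the distance to a convex set. Hence $B_x$ is convex, $\gamma$-Lipschitz and $\gamma$-smooth. The function $y_x$ is affine, with $\|\nabla y_x\|\le\sqrt{2/D}\le\gamma$. The map $(b,y)\mapsto b+\phi(y-b)$ is convex and nondecreasing in $b$, so the live loss is convex. The gradient of its numerator is $(1-\phi')\nabla B_x+\phi'\nabla y_x$. This has norm at most $\gamma$ and Lipschitz constant at most $\gamma+(2\gamma)^2\le2\gamma$, which proves the first claim.

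On $W$ we have
$$F(w)=\text{constant}+qp_jn\sum_x\phi(y_x(w)-\gamma),$$
and the sum vanishes when $w_e=\theta_e$ for every edge. The leakages telescope:
$$\sum_xy_x(w)=M-\frac1D\sum_{e\in E_n}\theta_ew_e\ge\frac{3M}4 .$$
Their average over the $nM$ vertices is therefore at least $3\gamma$. Jensen's inequality gives $\sum_x\phi(y_x-\gamma)\ge nM\phi(2\gamma)=M/(8n)$. ∎

## 5 A Lower Bound for Few Rounds

We now show that $R$ rounds do not reveal the signs of $E_n$.

**Proposition 2.** *For every $R$-round algorithm there is a $\theta$ such that its error on $\mathcal D_\theta$ is at least $c\,jt_j/(R^7\log^9N)$.*

*Proof.* Draw the signs independently and uniformly, and condition on the algorithm's internal randomness. We may assume that it respects its query limits for every sequence of answers. We compare its execution with the following *reference run*.

In round $k$, put $r=(k-1)h$. Each machine has its own set of *open* vertices, which at the start of the round consists of levels $1,\dots,r$. Suppose the machine queries a live example at a closed vertex $x$. Call the query *eligible* if $x$ is in level $r+1$, or if at least $\gamma D/4$ edges join $x$ to open vertices. An eligible query opens $x$, provided that its level is at most $kh$. After this update, any query at an open vertex is answered with the example's true loss. Any query at a closed vertex is answered with the dead loss.

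By construction, the reference run has the following property:

> (∗) Given the supports, its first $k$ rounds depend only on the signs in $E_1,\dots,E_{kh}$ and on the marks of examples in levels at most $kh$.

We consider three events for this run.

*Few live examples are found.* The number of live examples that a given machine owns in a given level is binomial, with mean at most $TqMp_j/2\le\beta M/16$.

For examples owned by others, fix a machine and a round. Condition on the supports, the signs, the marks in levels at most $r$, and the marks of the machine's own examples. By (∗), this determines all earlier rounds. The remaining marks are independent, and we expose each when this machine first queries its example in this round. At most $X$ are exposed. The number found live is thus dominated by a binomial variable with mean $Xq\le\beta M/16$.

By (2), each of these counts exceeds $\beta M/2$ with probability at most $2^{-h/2}\le N^{-8}$. There are $mn+mR\le2N^2$ counts. So, except with probability $2N^{-6}$, no machine in any round queries more than $\beta M$ live examples in any one level above $r$.

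On this event, every eligible query opens its vertex. Indeed, Lemma 1 applies to the vertices that the machine has opened in this round, followed by the queried vertex. It shows that the queried vertex lies in a level at most $r+h=kh$.

*Ineligible queries are answered correctly.* Fix a machine and a round again. Condition on all supports, all marks, and the signs in $E_1,\dots,E_r$. Expose each further sign when the machine opens an endpoint of its edge. Its queries and open set depend only on exposed signs, so the unexposed signs remain independent and uniform.

Consider an ineligible query at a point $w$ to a live example at a closed vertex $x$. Put $\omega=\max\{1,\|w_{S_x}\|_\infty\}$. The vertex is not in level 1, and fewer than $\gamma D/4$ of its edges are exposed. These contribute less than $\gamma\omega/4$ to $y_x(w)$. There are at most $2D$ other edges. By Hoeffding's inequality, they contribute at least $\gamma\omega/4$ with probability at most
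$$\exp(-\gamma^2D/64)=e^{-h}\le N^{-16}.$$
Otherwise (4) gives $y_x(w)<B_x(w)$, and the dead answer is the true answer. A union bound over at most $mRN^8\le N^{10}$ queries bounds the failure probability by $N^{-6}$.

*The output has little flow in the last layer.* Since $n>Rh$, property (∗) makes the reference output $\hat w\in W$ independent of the signs in $E_n$. Hoeffding's inequality gives $\sum_{e\in E_n}\theta_e\hat w_e\le MD/4$, except with probability $e^{-MD/32}\le1/8$.

All three events hold with probability at least $1/2$. On the first two, every reference answer is correct, so the actual run equals the reference run by induction on the queries. Proposition 1 then shows that the error, averaged over $\theta$, is at least $qp_jM/16$. Finally, $M\ge j/(2nD)$ and $qp_j\ge\beta t_j/(32nD)$, so
$$\frac{qp_jM}{16}\ge\frac{jt_j}{2^{16}n^3D^2}\ge\frac{c\,jt_j}{R^7\log^9N}.\qquad∎$$

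The statistical term is a variant of the bound in [2] with supports of size one. Its proof is in Appendix A.

**Lemma 2.** *If $\sum_jp_j\le1$, every estimator based on $N$ examples has error at least $\varepsilon(N)/8$ on some distribution in $\mathcal P(p,1,1)$.*

**Theorem 1.** *Let $p$ be any frequency sequence, let $P=\max\{1,\sum_jp_j\}$, and suppose $s\ge CR^2\log^3N$. Every randomized $R$-round algorithm with parameters $T,X$ has error at least*
$$\frac cP\left(\varepsilon(N)+\frac1{R^7\log^{10}N}\sum_{j>j_0}\min\Big\{p_j,\frac1T,\frac{jp_j}X\Big\}\right)$$
*on some distribution in $\mathcal P(p,s,1)$. Here $j_0=O(R^4\log^6N)$.*

*Proof.* Replacing $p$ by $p/P$ shrinks the class and reduces $\varepsilon(N)$ and each $t_j$ by a factor of at most $P$. So assume $\sum_jp_j\le1$. Then $p_j\le1/j$, and hence $\sum_{j>N}t_j\le\sum_{j>N}p_j\le\varepsilon(N)$. For the remaining indices,
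$$\sum_{j_0<j\le N}t_j\le(1+\log N)\max_{j_0<j\le N}jt_j .$$
If this range is nonempty, apply Proposition 2 at the maximizing index. The worst-case error is at least the larger of that bound and the bound of Lemma 2. ∎

## 6 SVRG OL with Forwarding

To match Theorem 1, we let the workers decide which examples the driver sees. We sample occurrences of individual features, so a forwarded example may update only some of its coordinates. Each coordinate then receives an unbiased sample of the examples that contain it, and the updates need no importance weights.

Let $m\ge2$, $T=N/m$, $0\le X\le N$, $\tau=\tau(T,X)$ and $\ell=\log_2N$. Fix $w_j=0$ for every feature with $p_j\le\max\{1/N,\ell t_j\}$. Call the set of remaining features $I$. Let $I_1$ consist of those with $t_j=1/T$, and let $I_2=I\setminus I_1$, on which $t_j=jp_j/X$. Set
$$\pi_j=\frac T{2N}\quad(j\in I_1),\qquad\pi_j=\min\Big\{1,\frac j{2N\tau}\Big\}\quad(j\in I_2).$$
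Put $\pi_0=T/(2N)$ if $I_1\ne\emptyset$, and $\pi_0=0$ otherwise.

Let $K$ be the largest integer with $N_0:=2^K-1\le N/4$, so that $N_0\ge N/16$. The workers own at least $N/2$ examples. Reserve $N_0$ of them as a *stream*. From the rest, form $K$ disjoint batches of size $\hat N=\lfloor N/(4K)\rfloor$, spread evenly over the workers.

**Algorithm 1.** Start with $w_1=v_1=0$ and $A_j=1$ for $j\in I$. For each epoch $k=1,\dots,K$:

1. For each $j\in I$, the workers compute the average $\hat a_j$ of $\partial_jf(v_k)$ over the examples in batch $k$ that contain $j$. An empty average is zero.
2. For $t=2^{k-1},\dots,2^k-1$:
   - Draw $\xi_t$ uniformly from $[0,1)$. If $\xi_t<\pi_0$, let $(S_t,f_t)$ be the driver's next unused example. Otherwise let it be stream example $t$.
   - Let $J_t=\{j\in S_t\cap I:\xi_t<\pi_j\}$. A stream example is forwarded to the driver only if $J_t\ne\emptyset$.
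   - Leave the coordinates outside $J_t$ unchanged. For $j\in J_t$, set
$$g_{t,j}=\partial_jf_t(w_t)-\partial_jf_t(v_k)+\hat a_j,\qquad A_j\leftarrow\sqrt{A_j^2+g_{t,j}^2},\qquad w_{t+1,j}=\operatorname{clip}_{[-1,1]}\Big(w_{t,j}-\frac{4g_{t,j}}{A_j}\Big).$$
3. Let $v_{k+1}$ be the average of the points $w_t$ with $2^{k-1}\le t<2^k$.

Return the average of $w_1,\dots,w_{N_0}$. If the driver would need more than $T$ of its own examples or more than $X$ forwarded examples, stop and return $0$ instead.

The algorithm uses the bounds $p_j$ but not $L$. Forwarding decisions do not depend on the iterates, so the workers can make them in advance. The driver skips steps with $J_t=\emptyset$ and maintains the averages by recording when each coordinate last changed.

The analysis in [1] uses $\nabla F(w_\star)=0$, which can fail on a box. The next lemma shows that AdaGrad tolerates a constant drift toward an endpoint. It is proved in Appendix B.

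**Lemma 3.** *Let $u,a\in[-1,1]$ satisfy $a(x-u)\ge0$ for all $x\in[-1,1]$. Given $g_1,\dots,g_k\in[-3,3]$ and $x_1\in[-1,1]$, put $A_t=(1+\sum_{i\le t}g_i^2)^{1/2}$ and $x_{t+1}=\operatorname{clip}_{[-1,1]}(x_t-4g_t/A_t)$. Then*
$$\sum_{t=1}^k\Big(g_t-\frac a2\Big)(x_t-u)\le5+26V\sqrt{\log(1+9k)},\qquad V^2=\sum_{t=1}^k(g_t-a)^2 .$$

**Theorem 2.** *Algorithm 1 uses at most $2\log_2N$ rounds and forwards at most $X$ examples in total. Its parallel time is $O(T+X+\log N)$ gradient evaluations. On every distribution in $\mathcal P(p,s,L)$, its error is at most*
$$C(1+L)\big(\varepsilon(N)+\tau(T,X)\big)\log^2N .$$

*Proof.* Each epoch takes one worker round and one driver round. Batch examples are queried once, and examples used by the driver are queried at most twice. This gives the resource bounds.

*Early stopping.* The driver uses at most $T/8$ of its own examples in expectation. Each stream example is forwarded independently, with probability at most
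$$\sum_{j\in I_2}p_j\pi_j\le\frac{X}{2N\tau}\sum_{j\in I_2}t_j\le\frac X{2N}.$$
So at most $X/8$ are forwarded in expectation. Every $j\in I$ has $\ell t_j<p_j$. Thus $I_1\ne\emptyset$ implies $T>\ell$, and $j\in I_2$ implies $X>\ell j$. By (2), the algorithm stops early with probability at most $2/N$.

Every point of $W$ has suboptimality at most $2\sum_jp_j\le2\sqrt N\varepsilon(N)$. At a cost of $C\varepsilon(N)$, we may therefore analyze the run with no stopping and an unlimited supply of driver examples. In that run, $(S_t,f_t)$ has law $\mathcal D$ and is independent of $\xi_t$ and the past.

*Discarded features.* Let $u$ minimize $F$ over $W'=\{w\in W:w_j=0\text{ for }j\notin I\}$. Since $|\partial_jF|\le p_j$,
$$F(u)-\min_WF\le\sum_{j\notin I}p_j\le\varepsilon(N)+\ell\tau.\tag{5}$$
Write $\Delta(w)=F(w)-F(u)$ and $\Gamma=\sum_{t\le N_0}\mathbb E\Delta(w_t)$.

We have $|I_1|\le T\tau$. Each $j\in I_2$ has $j\le N$ and $p_j>1/N$, and the latter gives $|I_2|\le N\varepsilon(N)$. Hence
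$$H:=\sum_{j\in I}\frac1{\pi_j}\le2N\tau+N\varepsilon(N)+2N\tau(1+\log N).\tag{6}$$

*Bias.* Let $\bar p_j=\Pr(j\in S)\le p_j$, and ignore features with $\bar p_j=0$. Put
$$a_j(w)=\mathbb E[\partial_jf(w)\mid j\in S]=\partial_jF(w)/\bar p_j,\qquad b_j=\hat a_j-a_j(v_k).$$
If $Y$ examples in the batch contain $j$, then $\mathbb E[b_j^2\mid Y]\le2/(Y+1)$. Since $Y$ is binomial, $\mathbb E[1/(Y+1)]\le\min\{1,1/(\hat N\bar p_j)\}$. Using also $|b_j|\le2$, we obtain in every epoch
$$\sum_{j\in I}\bar p_j\mathbb E|b_j|\le\eta,\qquad\sum_{j\in I}\bar p_j\mathbb Eb_j^2\le2\eta,\qquad\eta:=\sqrt2\,\varepsilon(\hat N)\le C\varepsilon(N)\sqrt{\log N}.\tag{7}$$

*Regret.* Optimality of $u$ gives $a_j(u)(x-u_j)\ge0$ for all $j\in I$ and $x\in[-1,1]$. Apply Lemma 3 to the updates of coordinate $j$ with $a=a_j(u)$, and write $V_j$ for the corresponding $V$. Divide by $\pi_j$, sum over $j$, and take expectations. Step $t$ contributes
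$$\mathbb E\Big[\big\langle\nabla F(w_t)-\tfrac12\nabla F(u),\,w_t-u\big\rangle+\sum_{j\in I}\bar p_jb_j(w_{t,j}-u_j)\Big]$$
to the left side. By convexity and (7), this is at least $\frac12\mathbb E\Delta(w_t)-2\eta$. Cauchy–Schwarz on the right side yields
$$\frac\Gamma2\le2N_0\eta+5H+C\sqrt{H\log N\sum_{j\in I}\frac{\mathbb EV_j^2}{\pi_j}}.\tag{8}$$

*Variance.* Define $g_{t,j}$ by the same formula for every $j\in S_t\cap I$. Then
$$\sum_{j\in I}\frac{\mathbb EV_j^2}{\pi_j}=\sum_t\mathbb E\sum_{j\in S_t\cap I}(g_{t,j}-a_j(u))^2 .$$
The term $t=1$ is at most $16|I|\le16H$. For the other terms, decompose
$$g_{t,j}-a_j(u)=[\partial_jf_t(w_t)-\partial_jf_t(u)]-[\partial_jf_t(v_k)-\partial_jf_t(u)]+[a_j(v_k)-a_j(u)]+b_j .$$
A convex $L$-smooth function on $\mathbb R^d$ satisfies
$$\|\nabla f(w)-\nabla f(u)\|^2\le2L\big(f(w)-f(u)-\langle\nabla f(u),w-u\rangle\big)$$
(see [1, Lemma 2]). For $w\in W'$ we have $\langle\nabla F(u),w-u\rangle\ge0$, so $\mathbb E\|\nabla f(w)-\nabla f(u)\|^2\le2L\Delta(w)$. By Jensen's inequality, the same bound holds for $\sum_j\bar p_j(a_j(w)-a_j(u))^2$. Step $t$ therefore contributes at most
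$$8L\,\mathbb E\Delta(w_t)+16L\,\mathbb E\Delta(v_k)+8\eta .$$
For $k\ge2$, the point $v_k$ averages an epoch half as long as epoch $k$. Convexity gives $\sum_{k\ge2}2^{k-1}\mathbb E\Delta(v_k)\le2\Gamma$. Altogether,
$$\sum_{j\in I}\frac{\mathbb EV_j^2}{\pi_j}\le16H+40L\Gamma+8N_0\eta .$$

Substituting into (8) and solving for $\Gamma$ gives $\Gamma\le C\big(N_0\eta+(1+L)H\log N\big)$. The output satisfies $\mathbb E\Delta(\hat w)\le\Gamma/N_0$, so (5), (6) and (7) complete the proof. ∎

## 7 Statistical and Computational Complexity

First consider arbitrary frequencies, with $X=T=N/m$. Since $j\sqrt{p_j}\le\sum_{i\le j}\sqrt{p_i}$,
$$\tau(T,T)\le\sum_{p_j\le1/N}p_j+\frac1T\Big(\sum_{p_j>1/N}\sqrt{p_j}\Big)^2\le\varepsilon(N)+m\,\varepsilon(N)^2 .$$
Forwarding thus always gives a linear speedup on up to $1/\varepsilon(N)$ machines, at the serial error up to logarithmic factors. For power laws, this is the most that can be achieved.

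**Theorem 3.** *Fix $\alpha>1$ and $0<a<1$. Let $p_j=j^{-\alpha}$, $d\ge N^2$ and $m=N^{a+o(1)}$. Suppose $R,s=N^{o(1)}$, with $R\ge2\log_2N$ and $s\ge CR^2\log^3N$. Call an $R$-round algorithm* efficient *if each machine owns at most $N^{1+o(1)}/m$ examples, each machine makes at most $N^{1+o(1)}/m$ queries, and the worst-case error on $\mathcal P(p,s,1)$ is at most $\varepsilon(N)N^{o(1)}$. Then:*

1. *An efficient algorithm with $X=0$ exists if and only if $a\le\frac{\alpha-2}{2\alpha-2}$.*
2. *An efficient algorithm exists if and only if $a\le\min\{1-\frac1\alpha,\frac12\}$.*
3. *If $\alpha\le2$, every efficient algorithm has $X\ge N^{1/\alpha-o(1)}$. Whenever an efficient algorithm exists, forwarding $\lceil N^{1/\alpha}\rceil$ examples suffices.*

*Proof.* We first check that omitting $j_0$ terms does not affect exponents. Put $k=j_0+1=N^{o(1)}$. For large $N$ we have $kN\le d$, and $t_{kj}\ge k^{-\alpha}t_j$ for $j\le N$. Therefore
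$$\sum_{j>j_0}t_j\ge k^{-\alpha}\sum_{j\le N}t_j\ge k^{-\alpha}\big(\tau(T,X)-\varepsilon(N)\big).$$
Also, $P$ is bounded in terms of $\alpha$. Theorems 1 and 2 thus show that the optimal error is $\varepsilon(N)+\tau(T,X)$ up to a factor $N^{o(1)}$. Multiplying $T$ and $X$ by $N^{o(1)}$ changes this quantity by at most such a factor.

Comparing sums with integrals gives, up to logarithmic factors,
$$\varepsilon(N)\asymp N^{-\min\{1-1/\alpha,\,1/2\}},\qquad\tau(T,0)\asymp T^{-(1-1/\alpha)},\qquad\tau(T,T)\asymp T^{-\min\{\alpha-1,\,1\}} .$$
Take $T=N^{1-a+o(1)}$. Comparing the first two quantities proves part 1. The query limit lets us take $X\le TN^{o(1)}$, so comparing the first and third proves part 2.

For part 3, we have $t_j=p_j$ whenever $j\ge\max\{X,T^{1/\alpha}\}$. Hence $\tau(T,X)$ is at least of order $\max\{X,T^{1/\alpha}\}^{1-\alpha}$. Since $a>0$, error $N^{-(\alpha-1)/\alpha+o(1)}$ requires $X\ge N^{1/\alpha-o(1)}$. Conversely, $X=\lceil N^{1/\alpha}\rceil$ gives
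$$\tau(T,X)\le\sum_jp_j\min\{1,j/X\}\le N^{-(\alpha-1)/\alpha+o(1)},$$
and this $X$ respects the query limit when $a\le1-1/\alpha$. ∎

For example, at $\alpha=3$ serial AdaGrad has the dimension-free error $O(N^{-1/2})$. In few rounds, SVRG OL cannot retain this error with a linear speedup on more than $N^{1/4+o(1)}$ machines, whatever learner it uses. Forwarding raises the limit to $N^{1/2+o(1)}$. At $\alpha=2$, the two limits are $N^{o(1)}$ and $N^{1/2+o(1)}$.

## 8 Conclusion

On sparse data, the error attainable in few rounds is governed by the feature frequencies and by the number of examples that one machine can collect, as described by (1). With heavy-tailed frequencies, exchanging gradients alone gives no polynomial speedup at the serial error. Forwarding examples with rare features gives the optimal speedup. We have not optimized the powers of $R$ and $\log N$. The optimal error for polynomially many rounds, and for supports of constant size, is not settled by these results.

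## Appendix A: Proof of Lemma 2

Draw $\theta$ uniformly from $\{\pm1\}^d$, and put $\delta_j=\frac14\min\{1,(Np_j)^{-1/2}\}$. With probability $p_j$, an example has support $\{j\}$ and loss $-yw_j$, where $y\in\{\pm1\}$ has mean $\theta_j\delta_j$. With the remaining probability it is empty. Then
$$F(\hat w)-\min_WF=\sum_jp_j\delta_j(1-\theta_j\hat w_j).$$
The Kullback–Leibler divergence between the laws of the sample before and after flipping $\theta_j$ is
$$Np_j\delta_j\log\frac{1+\delta_j}{1-\delta_j}\le3Np_j\delta_j^2\le\frac3{16}.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Since $|\hat w_j|\le1$, this gives $\mathbb E[\theta_j\hat w_j]\le1/2$. The error averaged over $\theta$ is at least $\frac12\sum_jp_j\delta_j=\varepsilon(N)/8$. ∎

## Appendix B: Proof of Lemma 3

The case $k=0$ is trivial. By symmetry, assume $a\ge0$. The optimality condition for the projection gives
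$$g_t(x_{t+1}-u)\le\frac{A_t}8\big[(x_t-u)^2-(x_{t+1}-u)^2\big].$$
Summing by parts, with $A_0=1$,
$$\sum_tg_t(x_t-u)\le\frac12+\sum_tr_t,\qquad r_t=\frac{A_t-A_{t-1}}8(x_t-u)^2+g_t(x_t-x_{t+1}).$$
Call step $t$ *noisy* if $|g_t-a|\ge a$, and *quiet* otherwise.

At a noisy step, $|g_t|\le2|g_t-a|$. At every step, $A_t-A_{t-1}\le g_t^2/A_t$ and $|x_t-x_{t+1}|\le4|g_t|/A_t$. Therefore
$$\sum_{\rm noisy}r_t\le\frac92\sum_{\rm noisy}\frac{g_t^2}{A_t}\le9\Big(\sum_{\rm noisy}g_t^2\Big)^{1/2}\le18V .$$

At a quiet step, $a>0$, so $u=-1$. Also $0<g_t<2a$, so $x_{t+1}\le x_t$ and $A_t-A_{t-1}\le2a$. Since $0\le x_t-u\le2$,
$$r_t\le\frac a2(x_t-u)+2a(x_t-x_{t+1}).$$
The total downward movement of the iterates is at most $2$ plus their total upward movement. An upward step has $g_t<0$, and hence $a\le|g_t-a|$. It follows that
$$a\sum_t(x_{t+1}-x_t)_+\le4\sum_t\frac{|g_t-a|\,|g_t|}{A_t}\le4V\Big(\sum_t\frac{g_t^2}{A_t^2}\Big)^{1/2}\le4V\sqrt{\log(1+9k)} .$$
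All terms $a(x_t-u)$ are nonnegative, so
$$\sum_{\rm quiet}r_t\le\frac a2\sum_t(x_t-u)+4+8V\sqrt{\log(1+9k)} .$$
Adding the bounds for noisy and quiet steps proves the lemma. ∎
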